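\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\eop}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{On sharp lower bounds for the Tsallis mutual hypoentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Furuichi, Mitroi-Symeonidis and Symeonidis proved that the
Tsallis mutual hypoentropy $I_{\lambda,q}(X;Y)$ is nonnegative for
$1\leq q\leq 2$ and $0<\lambda<\infty$. In the same range we show that
$I_{\lambda,q}(X;Y)\geq(1+\lambda)^{q-2}I_{\lambda,q}(X;Y|Z)$ for all finitely
valued $X,Y,Z$, and that the constant is optimal. We also find the largest
possible increase of $I_{\lambda,q}(X;Y)$ under conditioning, as a fraction of
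the hypoentropy of $X$. It is attained by two independent fair bits and their
parity. For $1\leq q<2$, no finite list of such improvements is complete: the
closed convex cone generated by the hypoentropies of three random variables is
not polyhedral. The same holds for the Tsallis entropy with $1<q<2$. For the
Shannon entropy this phenomenon requires four variables.

\vspace{3mm}

\section{Preliminaries}

All random variables below take finitely many values. The values of $X$, $Y$
and $Z$ are written $x_i$, $y_j$ and $z_k$, and $p(x_i)$, $p(x_i,y_j)$,
$p(x_i,y_j,z_k)$ are the corresponding probabilities. The symbol $U_n$ stands
for a uniform variable with $n$ values, and $\oplus$ for addition modulo $2$.
We always assume $1\leq q\leq 2$.

Put $\ln_q x\equiv\frac{x^{1-q}-1}{1-q}$ and $\ln_1\equiv\log$. The Tsallis
entropy \cite{Tsa} is $T_q(X)\equiv\sum_i p(x_i)\ln_q\frac{1}{p(x_i)}$, so
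that $T_1$ is the Shannon entropy. In 1980 Ferreri \cite{Fer} proposed the
hypoentropy, which depends on a level $\lambda>0$. Furuichi,
Mitroi-Symeonidis and Symeonidis \cite{FMS} combined the two notions in the
\emph{Tsallis hypoentropy}
\begin{equation}
H_{\lambda,q}(X)\equiv\frac{1}{\lambda^{q}}\left\{-(1+\lambda)\ln_q\frac{1}{1+\lambda}
+\sum_i(1+\lambda p(x_i))\ln_q\frac{1}{1+\lambda p(x_i)}\right\}.
\end{equation}
This is the normalization for which they prove the chain rule. Ferreri's
hypoentropy is $H_{\lambda,1}$, and $H_{\lambda,q}(X)\rightarrow T_q(X)$ as
$\lambda\rightarrow\infty$. We therefore write $H_{\infty,q}\equiv T_q$. The
level is finite unless the value $\infty$ is explicitly allowed.

By the chain rule, the conditional and mutual hypoentropies of \cite{FMS} are
\begin{align*}
H_{\lambda,q}(X|Y)&=H_{\lambda,q}(X,Y)-H_{\lambda,q}(Y),\\
I_{\lambda,q}(X;Y)&=H_{\lambda,q}(X)-H_{\lambda,q}(X|Y),\\
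I_{\lambda,q}(X;Y|Z)&=H_{\lambda,q}(X|Z)-H_{\lambda,q}(X|Y,Z).
\end{align*}
The nonnegativity, subadditivity and strong subadditivity obtained in
\cite[Section 4]{FMS} can be summarized as
\begin{equation}
0\leq H_{\lambda,q}(X|Y,Z)\leq H_{\lambda,q}(X|Z)\leq H_{\lambda,q}(X).
\label{basic}
\end{equation}
For $T_q$, subadditivity is due to Dar\'{o}czy \cite{Dar} and strong
subadditivity to Furuichi \cite{Fur}. Vilasini and Colbeck \cite{VC} later
added upper bounds for the Tsallis mutual entropies, which require
(conditional) independence and depend on the sizes of the alphabets.

For the Shannon entropy, Zhang and Yeung \cite{ZY} showed that every linear
inequality in three variables follows from (\ref{basic}) and its permutations.
Mat\'{u}\v{s} \cite{Mat} proved that for four variables no finite list
suffices. Here and below, linear inequalities are homogeneous and are required
to hold on all finite alphabets.

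We ask how far (\ref{basic}) can be improved for the hypoentropies of three
variables. Theorems \ref{the_mult} and \ref{the_add} give the lower bounds
\begin{align*}
I_{\lambda,q}(X;Y)&\geq(1+\lambda)^{q-2}I_{\lambda,q}(X;Y|Z),\\
I_{\lambda,q}(X;Y)&\geq I_{\lambda,q}(X;Y|Z)
-\left(\frac{2H_{\lambda,q}(U_4)}{H_{\lambda,q}(U_2)}-3\right)H_{\lambda,q}(X),
\end{align*}
both with optimal constants. At a finite level neither follows from
(\ref{basic}), since with these constants both fail for the Shannon entropy.
Theorem \ref{the_cone} shows that, for $q<2$, infinitely many further
inequalities are needed.

\section{The mutual hypoentropy of a nonnegative matrix}

We set
\begin{equation*}
w(x)\equiv(1+x)^{q-2},\qquad \varphi(x)\equiv\int_0^x(x-u)w(u)\,du\qquad(x\geq0).
\end{equation*}
The function $w$ is positive and nonincreasing, with $w(0)=1$. Differentiating
twice shows that $-(1+x)\ln_q\frac{1}{1+x}=x+q\varphi(x)$, and hence
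\begin{equation}
H_{\lambda,q}(X)=\frac{q}{\lambda^q}\left\{\varphi(\lambda)-\sum_i\varphi(\lambda p(x_i))\right\}.
\label{Hphi}
\end{equation}

\begin{Def}
Let $f(0)=0$. For a matrix $A=(a_{ij})$ with nonnegative entries, row sums
$r_i$, column sums $c_j$ and total sum $|A|$, we put
\begin{equation*}
M_f(A)\equiv f(|A|)+\sum_{i,j}f(a_{ij})-\sum_i f(r_i)-\sum_j f(c_j).
\end{equation*}
We also put $\Delta_f(x,y)\equiv f(x+y)-f(x)-f(y)$. The index $f$ is omitted
when $f=\varphi$.
\end{Def}

For smooth $f$ we have $\Delta_f(x,y)=\int_0^x\int_0^y f''(u+v)\,dv\,du$. If
$A_k=(\lambda p(x_i,y_j,z_k))_{i,j}$ and $A=\sum_kA_k$, then (\ref{Hphi})
gives
\begin{equation}
I_{\lambda,q}(X;Y)=\frac{q}{\lambda^q}M(A),\qquad
I_{\lambda,q}(X;Y|Z)=\frac{q}{\lambda^q}\sum_kM(A_k).
\label{IM}
\end{equation}

The next lemma is the chain rule written for matrices. Merging of rows has
also been used recently in the study of the subentropy \cite{Pat,ZZM}.

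\begin{Lem}
\label{lem_merge}
Choose two rows of $A$. Let $A'$ be obtained by replacing them with their sum,
and let $A''$ consist of these two rows alone. Then
\begin{equation*}
M_f(A)=M_f(A')+M_f(A'').
\end{equation*}
The same is true for columns. If $A$ has only one row or only one column, then
$M_f(A)=0$.
\end{Lem}

\textit{Proof:} Let the chosen rows be the first two. The terms $f(r_1+r_2)$
and $f(a_{1j}+a_{2j})$ occur in $M_f(A')$ and $M_f(A'')$ with opposite signs.
The remaining terms are those of $M_f(A)$. The last assertion is immediate
from the definition.
\eop

We shall represent $\varphi$ as a mixture of rescaled copies of
\begin{equation*}
\psi(x)\equiv\frac{1}{2}x\log(1+x).
\end{equation*}
Note that $\psi(0)=\psi'(0)=0$ and that $\psi''(x)=\frac{2+x}{2(1+x)^2}$ is
decreasing.

\begin{Lem}
\label{lem_mix}
For $1\leq q<2$ there are probability measures $\rho$ and $\nu$ on $(0,1]$
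such that
\begin{equation*}
w(x)=\int\frac{d\rho(t)}{1+tx}=\int\psi''(tx)\,d\nu(t)\quad(x\geq0),\qquad
\int t\,d\nu(t)=\frac{2(2-q)}{3}.
\end{equation*}
\end{Lem}

\textit{Proof:} For $q=1$ let $\rho$ be the unit mass at $1$. For $q>1$ let it
be the beta distribution with parameters $2-q$ and $q-1$. In both cases its
$n$-th moment is $(-1)^n\binom{q-2}{n}$. This proves the first formula for
$x<1$, and then for all $x\geq0$ by analyticity. Moreover,
\begin{equation*}
\int_0^1 2u\,\psi''(ux)\,du=\left[\frac{u^2}{1+ux}\right]_{u=0}^{u=1}=\frac{1}{1+x}.
\end{equation*}
We can thus take for $\nu$ the law of the product of two independent
variables, one with law $\rho$ and one with density $2u$ on $(0,1]$. Their
means are $2-q$ and $2/3$.
\eop

\section{A sharp refinement of the subadditivity}

We begin with $2\times2$ matrices. For
$A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with nonnegative
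entries we write
\begin{equation*}
N_f(A)\equiv\Delta_f(a,d)+\Delta_f(b,c),\qquad R(A)\equiv ad(a+d)+bc(b+c),
\end{equation*}
and $N\equiv N_\varphi$. In the notation of (\ref{IM}), $N(A)$ equals
$\sum_kM(A_k)$ when $X$ and $Y$ are bits and $Z=X\oplus Y$. The next two
lemmas compare $M$ with $N$ in both directions.

\begin{Lem}
\label{lem_upper}
Every nonnegative $2\times2$ matrix satisfies $M(A)\leq N(A)$.
\end{Lem}

\textit{Proof:} Renaming the entries $a_1,\dots,a_4$, we have
\begin{equation*}
N(A)-M(A)=\sum_{i<j}\varphi(a_i+a_j)-2\sum_i\varphi(a_i)-\varphi(a_1+a_2+a_3+a_4).
\end{equation*}
This function is symmetric and vanishes at the origin. Its derivative in $a_4$
is
\begin{equation*}
\sum_{i=1}^3\int_0^{a_i}w(a_4+u)\,du-\int_0^{a_1+a_2+a_3}w(a_4+u)\,du,
\end{equation*}
which is nonnegative because $w$ is nonincreasing. So the function is
nondecreasing in each variable.
\eop

\begin{Lem}
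\label{lem_lower}
Every nonnegative $2\times2$ matrix with $|A|=s$ satisfies
\begin{equation}
M(A)\geq w(s)N(A)+\frac{(2-q)R(A)}{3(1+s)^4}.
\label{lower}
\end{equation}
\end{Lem}

\textit{Proof:} For $q=2$ we have $M(A)=N(A)=ad+bc$, so let $q<2$. We first
prove the corresponding inequality for $\psi$:
\begin{equation}
M_\psi(A)\geq\psi''(s)N_\psi(A)+\frac{R(A)}{2(1+s)^4}.
\label{lowerpsi}
\end{equation}
We start from
\begin{equation*}
2M_\psi(A)=\sum_{i,j}a_{ij}\log\frac{(1+a_{ij})(1+s)}{(1+r_i)(1+c_j)}.
\end{equation*}
Since $(1+a)(1+s)-(1+a+b)(1+a+c)=(1+a)d-bc$ and $\log u\geq1-1/u$, the term of
the entry $a$ is at least
\begin{equation*}
\frac{1}{1+s}\left(ad-bc+\frac{bc}{1+a}\right).
\end{equation*}
When the four estimates of this kind are added, the terms $\pm(ad-bc)$ cancel,
and we get
\begin{equation}
2(1+s)M_\psi(A)\geq bc\left(\frac{1}{1+a}+\frac{1}{1+d}\right)
+ad\left(\frac{1}{1+b}+\frac{1}{1+c}\right).
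\label{four}
\end{equation}
Put $x=\sqrt{ad}$, $y=\sqrt{bc}$ and $\sigma=a+d$. As $x\leq\sigma\leq s$,
\begin{equation*}
\frac{1}{1+a}+\frac{1}{1+d}=\frac{2+\sigma}{1+\sigma+x^2}
\geq\frac{2+\sigma}{(1+\sigma)(1+x)}
\geq\frac{2+s}{(1+s)(1+x)}+\frac{b+c}{(1+s)^3}.
\end{equation*}
The last step uses
$\frac{2+\sigma}{1+\sigma}=\frac{2+s}{1+s}+\frac{b+c}{(1+\sigma)(1+s)}$.
Inserting this bound and its analogue for $b,c$ in (\ref{four}), we obtain
\begin{align}
M_\psi(A)-\frac{R(A)}{2(1+s)^4}
&\geq\psi''(s)\left(\frac{y^2}{1+x}+\frac{x^2}{1+y}\right)\notag\\
&\geq\psi''(s)\left(\frac{x^2}{1+x}+\frac{y^2}{1+y}\right),
\label{rearr}
\end{align}
because $(x^2-y^2)\left(\frac{1}{1+y}-\frac{1}{1+x}\right)\geq0$.

On the other hand, $\log(1+u)\leq u/\sqrt{1+u}$ for $u\geq0$. Together with
the Cauchy--Schwarz inequality and $(1+a)(1+d)\geq(1+x)^2$, this gives
\begin{align*}
2\Delta_\psi(a,d)&=a\log\left(1+\frac{d}{1+a}\right)+d\log\left(1+\frac{a}{1+d}\right)\\
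&\leq\frac{x^2}{\sqrt{1+\sigma}}\left(\frac{1}{\sqrt{1+a}}+\frac{1}{\sqrt{1+d}}\right)
\leq\frac{x^2}{\sqrt{1+\sigma}}\cdot\frac{\sqrt{2(2+\sigma)}}{1+x}
\leq\frac{2x^2}{1+x}.
\end{align*}
Likewise $\Delta_\psi(b,c)\leq\frac{y^2}{1+y}$, so (\ref{rearr}) implies
(\ref{lowerpsi}).

By Lemma \ref{lem_mix}, $\varphi(x)=\int t^{-2}\psi(tx)\,d\nu(t)$. We apply
(\ref{lowerpsi}) to $tA$ and use $R(tA)=t^3R(A)$ and $t\leq1$:
\begin{equation*}
M(A)\geq\int\psi''(ts)\,\frac{N_\psi(tA)}{t^2}\,d\nu(t)
+\frac{R(A)}{2(1+s)^4}\int t\,d\nu(t).
\end{equation*}
Both factors of the first integrand are nonincreasing in $t$, since
\begin{equation*}
t^{-2}\Delta_\psi(ta,td)=\int_0^a\int_0^d\psi''(t(u+v))\,dv\,du.
\end{equation*}
By Chebyshev's integral inequality, the integral of their product is at least
the product of their integrals, which is $w(s)N(A)$. This proves
(\ref{lower}).
\eop

In particular $M(A)=\Delta(a+c,b+d)-\Delta(a,b)-\Delta(c,d)\geq0$. Thus
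$\Delta$ is superadditive, and so is $N$:
\begin{equation}
N\Big(\sum_kA_k\Big)\geq\sum_kN(A_k).
\label{super}
\end{equation}

\begin{The}
\label{the_mult}
For $1\leq q\leq2$ and $0<\lambda<\infty$, all $X,Y,Z$ satisfy
\begin{equation}
I_{\lambda,q}(X;Y)\geq(1+\lambda)^{q-2}I_{\lambda,q}(X;Y|Z).
\label{mult}
\end{equation}
The constant cannot be increased, even for three binary variables. For
$\lambda=\infty$ and $1\leq q<2$, no inequality of this form holds with a
positive constant.
\end{The}

\textit{Proof:} Let $\mathbf{A}=(A_k)$ be a finite family of nonnegative
$n\times m$ matrices whose sum $A$ satisfies $|A|\leq\lambda$. We put
\begin{equation*}
G(\mathbf{A})\equiv M(A)-w(\lambda)\sum_kM(A_k).
\end{equation*}
By (\ref{IM}), it suffices to show $G(\mathbf{A})\geq0$. If $n=1$ or $m=1$,
then $G(\mathbf{A})=0$. If $n=m=2$, then Lemma \ref{lem_upper} and
(\ref{super}) give $\sum_kM(A_k)\leq N(A)$. As $w(|A|)\geq w(\lambda)$, Lemma
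\ref{lem_lower} yields
\begin{equation}
G(\mathbf{A})\geq\frac{(2-q)R(A)}{3(1+\lambda)^4}\geq0.
\label{G22}
\end{equation}
If $n\geq3$, we apply Lemma \ref{lem_merge} to the same two rows of $A$ and of
every $A_k$, and find
\begin{equation}
G(\mathbf{A})=G(\mathbf{A}')+G(\mathbf{A}'').
\label{Gmerge}
\end{equation}
Both new families have fewer rows and total sum at most $\lambda$. If
$m\geq3$, we do the same with columns. Induction on $n+m$ proves (\ref{mult}).

For the optimality, let $0<\varepsilon<1/2$ and consider the distribution
\begin{equation}
p(0,0,0)=1-2\varepsilon,\qquad p(0,1,1)=p(1,0,1)=\varepsilon.
\label{example}
\end{equation}
From (\ref{IM}) we get
\begin{align*}
I_{\lambda,q}(X;Y)&=\frac{q}{\lambda^q}\int_0^{\lambda\varepsilon}\!\!\int_0^{\lambda\varepsilon}w(\lambda-u-v)\,dv\,du,\\
I_{\lambda,q}(X;Y|Z)&=\frac{q}{\lambda^q}\int_0^{\lambda\varepsilon}\!\!\int_0^{\lambda\varepsilon}w(u+v)\,dv\,du.
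\end{align*}
Their ratio is $w(\lambda)+O(\varepsilon)$ as $\varepsilon\rightarrow0$. For
$\lambda=\infty$, the same distribution gives
$I_{\infty,q}(X;Y)\sim q\varepsilon^2$ and
$I_{\infty,q}(X;Y|Z)=(2\varepsilon)^qT_q(U_2)$. The ratio then tends to $0$ if
$q<2$.
\eop

It was shown in \cite{FMS} that $I_{\lambda,q}(X;Z)\leq I_{\lambda,q}(X;Y,Z)$.
We can now bound the joint quantity from above.

\begin{Cor}
For $1\leq q\leq2$ and $0<\lambda<\infty$,
\begin{equation*}
I_{\lambda,q}(X;Y_1,\dots,Y_n)\leq I_{\lambda,q}(X;Y_1)
+(1+\lambda)^{2-q}\sum_{k=2}^nI_{\lambda,q}(X;Y_k).
\end{equation*}
\end{Cor}

\textit{Proof:} The left hand side equals
$\sum_kI_{\lambda,q}(X;Y_k|Y_1,\dots,Y_{k-1})$. We apply (\ref{mult}) to the
terms with $k\geq2$.
\eop

\section{The largest increase under conditioning}

We next study the difference
\begin{equation}
I_{\lambda,q}(X;Y|Z)-I_{\lambda,q}(X;Y)
=I_{\lambda,q}(X;Y,Z)-I_{\lambda,q}(X;Y)-I_{\lambda,q}(X;Z).
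\label{gain}
\end{equation}
Expanding it in joint hypoentropies shows that it is symmetric in $X,Y,Z$. By
(\ref{basic}) it is at most $H_{\lambda,q}(X)$, and for the Shannon entropy
this bound is attained. We shall see that in general the exact coefficient is
\begin{equation*}
\gamma_{\lambda,q}\equiv\frac{2H_{\lambda,q}(U_4)}{H_{\lambda,q}(U_2)}-3.
\end{equation*}
One has $\gamma_{\infty,q}=2^{2-q}-1$. For finite $\lambda$, Eq.(\ref{Hphi})
gives
\begin{equation}
1+\gamma_{\lambda,q}=\frac{4\Delta(\lambda/4,\lambda/4)}{\Delta(\lambda/2,\lambda/2)}.
\label{gamma}
\end{equation}
Since
\begin{equation}
4\Delta(a/2,b/2)=\int_0^a\int_0^bw\Big(\frac{u+v}{2}\Big)\,dv\,du
\label{halfint}
\end{equation}
and $w(x)\leq w(x/2)<2w(x)$, we have $0\leq\gamma_{\lambda,q}<1$ at every
finite level.

\begin{Lem}
\label{lem_two}
Let $(a_{jk})$ and $(b_{jk})$ be nonnegative matrices of the same size, with
total sums $a$ and $b$. If a dot denotes summation over an index, then
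\begin{equation*}
\sum_j\Delta(a_{j\cdot},b_{j\cdot})+\sum_k\Delta(a_{\cdot k},b_{\cdot k})
\leq4\Delta(a/2,b/2)+\sum_{j,k}\Delta(a_{jk},b_{jk}).
\end{equation*}
\end{Lem}

\textit{Proof:} For $q=2$ the assertion reads
\begin{equation}
\sum_ja_{j\cdot}b_{j\cdot}+\sum_ka_{\cdot k}b_{\cdot k}\leq ab+\sum_{j,k}a_{jk}b_{jk}.
\label{count}
\end{equation}
This holds because the difference of the two sides is
$\sum_{j\neq j',\,k\neq k'}a_{jk}b_{j'k'}$.

For $q<2$ put $\kappa(x,y)\equiv\frac{xy}{1+x+y}$. By Lemma \ref{lem_mix},
\begin{equation*}
\Delta(x,y)=\int\int_0^1\int_0^1\frac{\kappa(tux,tvy)}{t^2uv}\,du\,dv\,d\rho(t).
\end{equation*}
It is therefore enough to prove the assertion with $\kappa$ in place of
$\Delta$, and to apply it to the matrices $(tu\,a_{jk})$ and $(tv\,b_{jk})$.

Let $s=a+b$. For $x,y>0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\left(1+\frac{s}{2}\right)^2\leq(1+x+y)\left(1+\frac{a^2}{4x}+\frac{b^2}{4y}\right).
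\end{equation*}
Hence $(1+s/2)^2\kappa(x,y)\leq xy+(a^2y+b^2x)/4$ for all $x,y\geq0$. We sum
this over the pairs $(a_{j\cdot},b_{j\cdot})$ and $(a_{\cdot k},b_{\cdot k})$
and use (\ref{count}):
\begin{equation*}
\sum_j\kappa(a_{j\cdot},b_{j\cdot})+\sum_k\kappa(a_{\cdot k},b_{\cdot k})
\leq\frac{ab}{1+s/2}+\sum_{j,k}\frac{a_{jk}b_{jk}}{(1+s/2)^2}.
\end{equation*}
The first term on the right is $4\kappa(a/2,b/2)$. The last sum is at most
$\sum_{j,k}\kappa(a_{jk},b_{jk})$, because
$(1+s/2)^2\geq1+s\geq1+a_{jk}+b_{jk}$.
\eop

This leads to an inequality which connects the levels $\lambda$ and
$\lambda/2$.

\begin{Prop}
\label{prop_half}
For $1\leq q\leq2$ and $0<\lambda<\infty$,
\begin{equation*}
I_{\lambda,q}(X;Y|Z)-I_{\lambda,q}(X;Y)\leq2^{2-q}H_{\lambda/2,q}(X)-H_{\lambda,q}(X).
\end{equation*}
\end{Prop}

\textit{Proof:} Let $(a_{ijk})$ be any nonnegative array. Consider the three
matrices $A^{YZ}=(a_{ijk})$, $A^Y=(a_{ij\cdot})$ and $A^Z=(a_{i\cdot k})$, all
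with row index $i=1,\dots,n$. They have the same vector $r$ of row sums. Put
$E(r)\equiv\varphi(\sum_ir_i)-\sum_i\varphi(r_i)$. By (\ref{Hphi}),
(\ref{IM}) and (\ref{gain}), it suffices to prove
\begin{equation}
M(A^{YZ})-M(A^Y)-M(A^Z)\leq4E(r/2)-E(r).
\label{array}
\end{equation}
For $n=1$ both sides vanish. A matrix with two rows $(\alpha_l)$ and
$(\beta_l)$ has
\begin{equation*}
M=\Delta\Big(\sum_l\alpha_l,\sum_l\beta_l\Big)-\sum_l\Delta(\alpha_l,\beta_l),
\end{equation*}
so the case $n=2$ is Lemma \ref{lem_two}. For $n\geq3$ we merge the first two
rows. We have $E(r)=E(r_1+r_2,r_3,\dots,r_n)+E(r_1,r_2)$, and the terms on the
left of (\ref{array}) split in the same way by Lemma \ref{lem_merge}.
Induction on $n$ completes the argument.
\eop

It remains to compare the two levels. The extreme case is a fair bit.

\begin{Lem}
\label{lem_ratio}
For $1\leq q\leq2$ and $0<\lambda<\infty$,
\begin{equation*}
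2^{2-q}H_{\lambda/2,q}(X)\leq(1+\gamma_{\lambda,q})H_{\lambda,q}(X).
\end{equation*}
\end{Lem}

\textit{Proof:} Put $\theta(a,b)\equiv4\Delta(a/2,b/2)/\Delta(a,b)$. We have
$E(r)=\sum_{i<n}\Delta(r_i,r_{i+1}+\cdots+r_n)$. In view of (\ref{gamma}), it
is therefore enough to show that
\begin{equation}
\theta(a,b)\leq\theta(s/2,s/2)\leq\theta(\lambda/2,\lambda/2)
\qquad(0<a\leq b,\ s=a+b\leq\lambda).
\label{theta}
\end{equation}
Integration along the lines $u+v=x$ gives
\begin{equation*}
\Delta(a,b)=\int_0^{s/2}\min\{x,a\}\,\{w(x)+w(s-x)\}\,dx.
\end{equation*}
By (\ref{halfint}), the same formula with $w(\cdot/2)$ in place of $w$ gives
$4\Delta(a/2,b/2)$. Let $P(z)\equiv(1-z)^{q-2}+(1+z)^{q-2}$. The ratio of the
two integrands is
\begin{equation*}
\chi(x)\equiv\frac{w(x/2)+w((s-x)/2)}{w(x)+w(s-x)}
=\frac{w(s/4)}{w(s/2)}\cdot\frac{P(\eta z)}{P(z)},
\qquad z=\frac{s-2x}{2+s},\quad\eta=\frac{2+s}{4+s}.
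\end{equation*}
The Taylor coefficients of $P$ are nonnegative, so $\log P(e^u)$ is convex for
$u<0$. As $\eta<1$, the quotient $P(\eta z)/P(z)$ is nonincreasing in $z$.
Hence $\chi$ is nondecreasing on $(0,s/2)$, while $\min\{1,a/x\}$ is
nonincreasing. We apply Chebyshev's inequality to these two functions, with
the probability measure proportional to $x\{w(x)+w(s-x)\}\,dx$ on $(0,s/2)$.
This gives the first inequality in (\ref{theta}).

For the second one, we write
\begin{equation*}
\Delta(e^u,e^u)=e^{2u}\int_{-\infty}^{\log2}e^v\min\{e^v,2-e^v\}\,(1+e^{u+v})^{q-2}\,dv.
\end{equation*}
The integrand is log-concave in $(u,v)$. By Pr\'{e}kopa's theorem \cite{Pre},
integrating out one variable of a log-concave function preserves
log-concavity. Thus $\log\Delta(e^u,e^u)$ is concave, and
$\Delta(x/2,x/2)/\Delta(x,x)$ is nondecreasing in $x$.
\eop

\begin{The}
\label{the_add}
For $1\leq q\leq2$ and $0<\lambda\leq\infty$, all $X,Y,Z$ satisfy
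\begin{equation*}
I_{\lambda,q}(X;Y)\geq I_{\lambda,q}(X;Y|Z)
-\gamma_{\lambda,q}\min\{H_{\lambda,q}(X),H_{\lambda,q}(Y),H_{\lambda,q}(Z)\}.
\end{equation*}
Equality holds when $X$ and $Y$ are independent fair bits and $Z=X\oplus Y$,
so the constant is optimal.
\end{The}

\textit{Proof:} For finite $\lambda$, we combine Proposition \ref{prop_half},
Lemma \ref{lem_ratio} and the symmetry of (\ref{gain}). The case
$\lambda=\infty$ is the limit of these inequalities. For the stated triple,
\begin{equation*}
I_{\lambda,q}(X;Y|Z)=H_{\lambda,q}(U_4)-H_{\lambda,q}(U_2),\qquad
I_{\lambda,q}(X;Y)=2H_{\lambda,q}(U_2)-H_{\lambda,q}(U_4),
\end{equation*}
and the difference is $\gamma_{\lambda,q}H_{\lambda,q}(U_2)$.
\eop

\begin{Rem}
Suppose that $X$ is a function of $(Y,Z)$, as when a secret is divided into
two shares. Then Theorem \ref{the_add} gives the sharp bound
\begin{equation*}
I_{\lambda,q}(X;Y)+I_{\lambda,q}(X;Z)\geq(1-\gamma_{\lambda,q})H_{\lambda,q}(X).
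\end{equation*}
For the Tsallis entropy the constant is $2-2^{2-q}$. In our range of
parameters it vanishes only for the Shannon entropy.
\end{Rem}

\section{Infinitely many inequalities for three random variables}

For $q<2$, the constant in Theorem \ref{the_mult} can be approached only when
$I_{\lambda,q}(X;Y|Z)$ is small compared with $H_{\lambda,q}(X)$. The
following result makes this quantitative.

\begin{Prop}
\label{prop_quad}
Let $1\leq q<2$, $0<\lambda<\infty$ and
$\delta\equiv\frac{(2-q)\lambda}{48(1+\lambda)^{6-q}}$. Then
\begin{equation}
H_{\lambda,q}(X)\left\{I_{\lambda,q}(X;Y)-(1+\lambda)^{q-2}I_{\lambda,q}(X;Y|Z)\right\}
\geq\delta\,I_{\lambda,q}(X;Y|Z)^2.
\label{quad}
\end{equation}
\end{Prop}

\textit{Proof:} Let $\mathbf{A}=(A_k)$ and $A=(a_{ij})$ be as in (\ref{IM}),
and let $r$ be the vector of row sums of $A$. We have to prove
$E(r)G(\mathbf{A})\geq\delta\left(\sum_kM(A_k)\right)^2$. Put
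\begin{equation*}
\Pi(A)\equiv\sum_{i<i'}\sum_{j\neq j'}a_{ij}a_{i'j'},\qquad Q\equiv\sum_{i<i'}r_ir_{i'}.
\end{equation*}
Note that $\Pi=M_f$ for $f(x)=x^2/2$. For $2\times2$ matrices we have
$M\leq N\leq\Pi$, by Lemma \ref{lem_upper} and $w\leq1$. Lemma
\ref{lem_merge} extends $M\leq\Pi$ to all sizes. As $\Pi$ is a quadratic form
with nonnegative coefficients,
\begin{equation}
0\leq\sum_kM(A_k)\leq\sum_k\Pi(A_k)\leq\Pi(A).
\label{MPi}
\end{equation}
We may thus assume $\Pi(A)>0$. The function $\varphi(x)-w(\lambda)x^2/2$ is
convex on $[0,\lambda]$ and vanishes at $0$, so it is superadditive there.
This gives
\begin{equation}
E(r)\geq w(\lambda)Q.
\label{EQ}
\end{equation}

Now assign every row and every column of $A$ to one of two classes, by
independent fair coins. Adding the entries within each of the four blocks
gives a matrix $B=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$
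with $|B|=\lambda$. The expectation of $\Pi(B)$ is $\Pi(A)/4$, and we fix an
assignment with $\Pi(B)\geq\Pi(A)/4$. By (\ref{Gmerge}) and $G\geq0$, merging
rows or columns does not increase $G$. Therefore (\ref{G22}) gives
\begin{equation}
G(\mathbf{A})\geq\frac{(2-q)R(B)}{3(1+\lambda)^4}.
\label{GB}
\end{equation}
The function $xy/(x+y)$, taken to be $0$ at the origin, is concave and
homogeneous of degree one, hence superadditive. This and the Cauchy--Schwarz
inequality imply
\begin{equation}
\frac{\Pi(A)^2}{16}\leq(ad+bc)^2\leq R(B)\left(\frac{ad}{a+d}+\frac{bc}{b+c}\right)
\leq R(B)\frac{(a+b)(c+d)}{\lambda}\leq\frac{R(B)Q}{\lambda}.
\label{RB}
\end{equation}
From (\ref{EQ}), (\ref{GB}) and (\ref{RB}) we get
$E(r)G(\mathbf{A})\geq\delta\,\Pi(A)^2$, and (\ref{MPi}) finishes the proof.
\eop

\begin{Rem}
By the arithmetic--geometric mean inequality, (\ref{quad}) gives a linear
inequality for each $s\geq0$:
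\begin{equation*}
I_{\lambda,q}(X;Y)+\delta s^2H_{\lambda,q}(X)
\geq\left\{(1+\lambda)^{q-2}+2\delta s\right\}I_{\lambda,q}(X;Y|Z).
\end{equation*}
For the distribution (\ref{example}), both sides of (\ref{quad}) are of order
$\varepsilon^4$. So (\ref{quad}) is sharp along this family, up to the value
of $\delta$.
\end{Rem}

\begin{Def}
For $0<\lambda\leq\infty$, let $\Gamma_{\lambda,q}\subset\mathbb{R}^7$ be the
closed convex cone generated by the vectors
$\left(H_{\lambda,q}(V)\right)_{\emptyset\neq V\subseteq\{X,Y,Z\}}$ of all
triples of random variables.
\end{Def}

By Farkas' lemma, finitely many valid linear inequalities imply all the others
exactly when $\Gamma_{\lambda,q}$ is polyhedral. To rule this out we use an
idea of Mat\'{u}\v{s} \cite{Mat}, in the form given by Kaced and Romashchenko
\cite{KR}: on a polyhedral cone, an inequality which holds on a face extends
to an unconditional one.

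\begin{The}
\label{the_cone}
Let $1\leq q\leq2$ and $0<\lambda\leq\infty$. The cone $\Gamma_{\lambda,q}$ is
polyhedral if and only if $q=2$ or $(\lambda,q)=(\infty,1)$.
\end{The}

\textit{Proof:} The Shannon case $(\infty,1)$ is the result of \cite{ZY}
quoted in Section 1. For a nonempty $S\subseteq\{X,Y,Z\}$, let $v_S(V)=1$ if
$S\cap V\neq\emptyset$, and $v_S(V)=0$ otherwise. Taking one common fair bit
for the variables in $S$, and constants for the others, shows that
$v_S\in\Gamma_{\lambda,q}$. If $q=2$, then $H_{\lambda,2}(V)=T_2(V)$ is the
probability that two independent copies of the triple differ somewhere in $V$.
It equals $\sum_S\pi_Sv_S(V)$, where $\pi_S$ is the probability that they
differ exactly in $S$. So $\Gamma_{\lambda,2}$ is generated by the seven
vectors $v_S$.

In the remaining cases, put $c=(1+\lambda)^{q-2}$, with $c=0$ if
$\lambda=\infty$. We regard
\begin{equation*}
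\ell_1\equiv I_{\lambda,q}(X;Y)-c\,I_{\lambda,q}(X;Y|Z),\qquad
\ell_2\equiv I_{\lambda,q}(X;Y|Z)
\end{equation*}
as linear forms on $\mathbb{R}^7$. Both are nonnegative on
$\Gamma_{\lambda,q}$. We claim that
\begin{equation}
v\in\Gamma_{\lambda,q},\quad\ell_1(v)=0\quad\Longrightarrow\quad\ell_2(v)=0.
\label{face}
\end{equation}
For finite $\lambda$, the linear inequalities of the preceding remark hold on
the whole cone. If $\ell_1(v)=0$, they give $2\ell_2(v)\leq s\,v(\{X\})$ for
all $s>0$, and (\ref{face}) follows.

For $\lambda=\infty$ and $1<q<2$, we express the Tsallis entropy through
Ferreri's hypoentropies:
\begin{equation}
T_q(X)=C_q\int_0^\infty H_{t,1}(X)\,t^{-q}\,dt,\qquad C_q=\frac{q\sin(\pi(q-1))}{\pi}.
\label{Tint}
\end{equation}
Indeed, by (\ref{Hphi}), $H_{t,1}(X)=f_t(1)-\sum_if_t(p(x_i))$ with
$f_t(x)=\int_0^x\frac{t(x-u)}{1+tu}\,du$. The beta integral
$C_q\int_0^\infty\frac{t^{1-q}}{1+tu}\,dt=qu^{q-2}$ shows that
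$C_q\int_0^\infty f_t(x)t^{-q}\,dt=\frac{x^q}{q-1}$, which gives (\ref{Tint}).

Fix $\Lambda>0$. For $t\leq\Lambda$, Theorem \ref{the_mult} gives
$I_{t,1}(X;Y|Z)\leq(1+\Lambda)I_{t,1}(X;Y)$. For $t>\Lambda$ we use
\begin{equation*}
I_{t,1}(X;Y|Z)\leq H_{t,1}(X)\leq\big(1-\max_ip(x_i)\big)\log(1+t)\leq T_q(X)\log(1+t).
\end{equation*}
The middle inequality is \cite[Proposition 2.5]{FMS}, and the last one follows
from $1-\max_ip(x_i)\leq T_2(X)\leq T_q(X)$. Integrating according to
(\ref{Tint}), we obtain
\begin{equation*}
I_{\infty,q}(X;Y|Z)\leq(1+\Lambda)I_{\infty,q}(X;Y)
+C_qT_q(X)\int_\Lambda^\infty t^{-q}\log(1+t)\,dt.
\end{equation*}
This inequality is linear, so it holds on $\Gamma_{\infty,q}$. The integral
tends to $0$ as $\Lambda\rightarrow\infty$, which proves (\ref{face}) in this
case too.

Suppose now that $\Gamma_{\lambda,q}$ is polyhedral, and hence generated by
finitely many vectors. By (\ref{face}), there is an $\eta>0$ such that
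$\ell_1\geq\eta\ell_2$ on each generator, and therefore on the whole cone.
This means $I_{\lambda,q}(X;Y)\geq(c+\eta)I_{\lambda,q}(X;Y|Z)$ for all
triples, which contradicts the optimality statements of Theorem
\ref{the_mult}.
\eop

\begin{Rem}
The strong subadditivity admits no linear improvement. Suppose that a linear
form $\ell$ satisfies $0\leq\ell\leq I_{\lambda,q}(X;Y|Z)$ on
$\Gamma_{\lambda,q}$. The vectors $v_S$ form a basis of $\mathbb{R}^7$, and
$I_{\lambda,q}(X;Y|Z)$ vanishes on all of them except $v_{\{X,Y\}}$. Hence
$\ell$ is a multiple of $I_{\lambda,q}(X;Y|Z)$.
\end{Rem}

\section{Concluding remarks}

For $1\leq q\leq2$ and a finite level, the two subadditivities of \cite{FMS}
behave differently. The strong one cannot be refined by a linear term in three
variables. The ordinary one can, and Theorem \ref{the_mult} gives the level a
precise meaning: for Ferreri's hypoentropy, $1+\lambda$ is the supremum of the
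factors by which conditioning can multiply the mutual hypoentropy. Theorems
\ref{the_add} and \ref{the_cone} apply also to the Tsallis entropy, where they
were obtained by passing through finite levels.

We have not described the cone $\Gamma_{\lambda,q}$ completely, and we have not
optimized the constant $\delta$. The extremal examples for Theorems
\ref{the_mult} and \ref{the_add} are both of the form $(X,Y,X\oplus Y)$ with
binary $X$ and $Y$. It remains open whether such triples, together with the
vectors $v_S$, generate the whole closed cone.

\begin{thebibliography}{99}

\bibitem{Dar} Z. Dar\'{o}czy, Generalized information functions, Information
and Control, 16 (1970), 36--51.

\bibitem{Fer} C. Ferreri, Hypoentropy and related heterogeneity, divergency
and information measures, Statistica, 40 (1980), 155--168.

\bibitem{Fur} S. Furuichi, Information theoretical properties of Tsallis
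entropies, J. Math. Phys., 47 (2006), 023302.

\bibitem{FMS} S. Furuichi, F.-C. Mitroi-Symeonidis and E. Symeonidis, On some
properties of Tsallis hypoentropies and hypodivergences, arXiv:1410.4903
(2014).

\bibitem{KR} T. Kaced and A. Romashchenko, Conditional information
inequalities for entropic and almost entropic points, IEEE Trans. Inform.
Theory, 59 (2013), 7149--7167.

\bibitem{Mat} F. Mat\'{u}\v{s}, Infinitely many information inequalities,
Proc. IEEE International Symposium on Information Theory, 2007, 41--44.

\bibitem{Pat} P. Patil, Quantum subentropy: subadditivity and sharp bounds on
discrimination error, arXiv:2611.30220 (2026).

\bibitem{Pre} A. Pr\'{e}kopa, On logarithmic concave measures and functions,
Acta Sci. Math. (Szeged), 34 (1973), 335--343.

\bibitem{Tsa} C. Tsallis, Possible generalization of Boltzmann-Gibbs
statistics, J. Stat. Phys., 52 (1988), 479--487.

\bibitem{VC} V. Vilasini and R. Colbeck, Analysing causal structures using
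Tsallis entropies, arXiv:1907.02551 (2019).

\bibitem{ZZM} L. Zhang, W. Zhang and H. Ma, A sharp comparison of subentropy
and linear-entropy gaps, arXiv:2611.35714 (2026).

\bibitem{ZY} Z. Zhang and R. W. Yeung, A non-Shannon-type conditional
inequality of information quantities, IEEE Trans. Inform. Theory, 43 (1997),
1982--1986.

\end{thebibliography}

\end{document}
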